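\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
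\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title[A short proof of linear convergence for BPGM]{A Short Proof of the Linear Convergence of Bregman Proximal Gradient Methods under Restricted Relative Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chirinos-Rodr\'iguez, Daniele, F\'evotte and Soubies proved that the Bregman Proximal Gradient Method (BPGM) converges linearly under Restricted Relative Strong Convexity. We give a short proof of their theorem, with the same hypotheses and the same rate, by calculus in one variable. The main observation is that the subproblem solved at each iteration satisfies the same condition, with equality. A single lemma, proved by replacing the nonsmooth term with its chord, therefore yields both the growth of the objective and the progress made in one step. No subgradients are needed. The lemma also shows that, for a class of problems containing Kullback--Leibler regression, the symmetry hypothesis of the theorem can be dropped and the rate improved.
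\end{abstract}

\maketitle

\section{Introduction}

We consider the convex composite problem
\begin{equation}\label{eq:problem}
\argmin_{\bx\in\cC}\ J(\bx):=F(\bx)+R(\bx),
\end{equation}
the usual model for fitting data under a regularizer and a constraint. The functions $F,R\colon\R^N\to(-\infty,\infty]$ are proper and convex, $F$ is differentiable on $\inte(\dom F)$, and $R$ is lower semicontinuous. The set $\cC\subseteq\inte(\dom J)$ is closed and convex. We write $\bar J$ for the optimal value and $\cS$ for the closed convex set of solutions, which is assumed nonempty.

\para{Proximal Gradient Method (PGM)}
When $\nabla F$ is Lipschitz continuous and $F$ is strongly convex, PGM solves~\eqref{eq:problem} at a linear rate. Strong convexity is in fact needed only between each point and its Euclidean projection onto $\cS$. This weaker property is known as \emph{restricted strong convexity}~\cite{LY,ZC} or \emph{quadratic gradient growth}~\cite{NNG}.

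\para{Bregman Proximal Gradient Method (BPGM)}
BPGM~\cite{BBT,LFN,ZLS} measures proximity with the Bregman divergence $D_\varphi$ of a convex function $\varphi$. Starting from $\bx^0\in\cC\cap\inte(\dom\varphi)$, with a step-size $\tau>0$, it computes
\begin{equation}\label{eq:BPGM}\tag{BPGM}
\bx^{k+1}=\argmin_{\bx\in\cC}\ F_k(\bx)+R(\bx),
\end{equation}
where
\[
F_k(\bx):=F(\bx^k)+\langle\nabla F(\bx^k),\bx-\bx^k\rangle+\frac1\tau D_\varphi(\bx,\bx^k).
\]
The Lipschitz condition is then replaced by \emph{$L$-smoothness relative to $\varphi$}: for all $\bx,\bx'\in\inte(\dom F)\cap\inte(\dom\varphi)$,
\begin{equation}\label{eq:smooth}
F(\bx)\le F(\bx')+\langle\nabla F(\bx'),\bx-\bx'\rangle+LD_\varphi(\bx,\bx').
\end{equation}
Linear rates have been obtained under relative strong convexity~\cite{LFN,Teb} and under Bregman growth conditions~\cite{GP,ZDGP}. Recently, Chirinos-Rodr\'iguez, Daniele, F\'evotte and Soubies~\cite[Theorem~2.4]{CDFS} obtained one under a Bregman version of restricted strong convexity. Their proof has three parts. A growth inequality for $J$ is derived by integrating subgradients along a segment. A descent inequality is derived from the optimality condition of~\eqref{eq:BPGM} and the three-point identity. A further argument treats the function values.

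\para{Contributions and outline}
In Section~\ref{sec:BPGM} we replace these three parts with one elementary lemma. The subproblem~\eqref{eq:BPGM} has the form~\eqref{eq:problem}, and $F_k-\varphi/\tau$ is affine, so $F_k$ satisfies the condition of~\cite{CDFS} with constant $1/\tau$. The descent inequality is thus a consequence of the growth inequality for the subproblem. Moreover, growth can be proved without subgradients, because on a segment $R$ may be replaced with its chord. Section~\ref{sec:KL}, which is not needed for the main theorem, uses the same lemma to remove the symmetry hypothesis for Kullback--Leibler (KL) regression.

\para{Notation and definitions}
The segment joining $\bz$ and $\bu$ is denoted by $[\bz,\bu]$. For any function $\psi$ differentiable at $\bz$, we set
\[
D_\psi(\bu,\bz):=\psi(\bu)-\psi(\bz)-\langle\nabla\psi(\bz),\bu-\bz\rangle,
\]
which is nonnegative if $\psi$ is convex. Throughout, $\varphi$ is a \emph{Legendre function}~\cite[Section~26]{Roc}. This means that it is proper, convex and lower semicontinuous, that it is differentiable and strictly convex on the nonempty set $\inte(\dom\varphi)$, and that $\|\nabla\varphi\|$ tends to infinity at the boundary of that set. We work on the convex set
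\[
\cX:=\cC\cap\inte(\dom\varphi),
\]
at every point of which $F$ and $\varphi$ are differentiable and $R$ is finite.

The Euclidean and Bregman projections of $\bx\in\inte(\dom\varphi)$ onto $\cS$ are
\[
\bar\bx_{\ell_2}:=\argmin_{\bz\in\cS}\|\bz-\bx\|_2,
\qquad
\bar\bx_\varphi:=\argmin_{\bz\in\cS}D_\varphi(\bz,\bx).
\]
If $\cS$ meets $\inte(\dom\varphi)$, then $\bar\bx_\varphi$ is a well-defined point of $\cS\cap\inte(\dom\varphi)$ by~\cite[Theorem~3.12]{BB}. This fact already underlies the statement of the theorem, and it is the only result that we quote.

\section{The Bregman Proximal Gradient Method}\label{sec:BPGM}

We first recall the two definitions and the assumptions of~\cite{CDFS}.

\begin{definition}[Restricted Relative Strong Convexity]
Let $\mu>0$. The function $F$ is \emph{$\mu$-restricted strongly convex relative to $\varphi$} if every $\bx\in\inte(\dom F)\cap\inte(\dom\varphi)$ satisfies
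\begin{equation}\label{eq:RRSC}\tag{RRSC}
\langle\nabla F(\bx)-\nabla F(\bar\bx_{\ell_2}),\bx-\bar\bx_{\ell_2}\rangle
\ge\mu\langle\nabla\varphi(\bx)-\nabla\varphi(\bar\bx_{\ell_2}),\bx-\bar\bx_{\ell_2}\rangle.
\end{equation}
\end{definition}

As in~\cite{CDFS}, this inequality presupposes that $\nabla\varphi(\bar\bx_{\ell_2})$ exists, that is, $\bar\bx_{\ell_2}\in\inte(\dom\varphi)$.

\begin{definition}[Restricted symmetry coefficient]
The symmetry coefficient of $\varphi$ restricted to $\cS$ is
\[
\alpha_\cS(\varphi):=\inf\left\{\frac{D_\varphi(\bx,\bz)}{D_\varphi(\bz,\bx)}\ \middle|\ \bx,\bz\in\inte(\dom\varphi),\ \bz\in\cS,\ \bx\ne\bz\right\}.
\]
\end{definition}

\begin{assumption}\label{ass}
Problem~\eqref{eq:problem} and the Legendre function $\varphi$ have the following properties.
\begin{enumerate}
\item $\cC\subseteq\overline{\dom\varphi}$.
\item $\cS\cap\inte(\dom\varphi)\neq\emptyset$.
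\item For $\bx^k\in\cX$ and $\tau\in(0,1/L]$, the subproblem~\eqref{eq:BPGM} has a unique solution, which lies in $\cX$.
\item $F$ is $L$-smooth relative to $\varphi$, with $L>0$.
\item $F$ is $\mu$-restricted strongly convex relative to $\varphi$, with $\mu>0$.
\item $\alpha_\cS(\varphi)>0$.
\end{enumerate}
\end{assumption}

The proof rests on the following lemma, in which $f$ will be either $F$ or $F_k$.

\begin{lemma}\label{lem:chord}
Let $f$ and $\psi$ be differentiable at every point of $\cX$, let $\bz$ minimize $f+R$ over $\cX$, and let $\bu\in\cX$. Suppose that, for all $\bw\in[\bz,\bu]$,
\begin{equation}\label{eq:hyp}
\langle\nabla f(\bw)-\nabla f(\bz),\bw-\bz\rangle\ge\langle\nabla\psi(\bw)-\nabla\psi(\bz),\bw-\bz\rangle.
\end{equation}
Then
\[
(f+R)(\bu)\ge(f+R)(\bz)+D_\psi(\bu,\bz).
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, set $\bz_t:=\bz+t(\bu-\bz)\in\cX$ and consider the differentiable function
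\[
h(t):=f(\bz_t)+(1-t)R(\bz)+tR(\bu).
\]
Since $R$ is convex, $h(t)\ge(f+R)(\bz_t)\ge h(0)$, so $h'(0)\ge0$. For $t\in(0,1]$, inequality~\eqref{eq:hyp} at $\bw=\bz_t$, divided by $t$, reads
\[
h'(t)-h'(0)\ge\langle\nabla\psi(\bz_t)-\nabla\psi(\bz),\bu-\bz\rangle=\frac{\mathrm d}{\mathrm dt}D_\psi(\bz_t,\bz).
\]
Hence $h(t)-D_\psi(\bz_t,\bz)$ is nondecreasing on $[0,1]$. Comparing its values at $0$ and $1$ gives the claim.
\end{proof}

We can now prove~\cite[Theorem~2.4]{CDFS}. The two errors to be controlled are
\[
d_k:=D_\varphi(\bar\bx^k_\varphi,\bx^k)=\min_{\bz\in\cS}D_\varphi(\bz,\bx^k),
\qquad
\delta_k:=J(\bx^k)-\bar J.
\]

\begin{theorem}[Linear convergence of BPGM]\label{thm:main}
Under Assumption~\ref{ass}, let $(\bx^k)_{k\ge0}$ be generated by~\eqref{eq:BPGM} from $\bx^0\in\cX$ with $\tau\in(0,1/L]$. Then, for every $k\ge0$,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
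\item the Bregman divergence to the solution set satisfies
\[
D_\varphi(\bar\bx_\varphi^{k+1},\bx^{k+1})\le\left(\frac1{1+\alpha_\cS(\varphi)\tau\mu}\right)^{k+1}D_\varphi(\bar\bx^0_\varphi,\bx^0);
\]
\item the function values satisfy
\[
J(\bx^{k+1})-\bar J\le\frac1\tau\left(\frac1{1+\alpha_\cS(\varphi)\tau\mu}\right)^{k}D_\varphi(\bar\bx^0_\varphi,\bx^0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha:=\alpha_\cS(\varphi)$, $\bp:=\bar\bx^k_\varphi$ and $\bq:=\bar\bx^{k+1}_{\ell_2}$, so that $\bp,\bq\in\cS\cap\cX$. We apply Lemma~\ref{lem:chord} to the problem and then to the subproblem.

Every $\bw\in[\bq,\bx^{k+1}]$ has Euclidean projection $\bq$: by the triangle inequality, a solution closer than $\bq$ to $\bw$ would also be closer than $\bq$ to $\bx^{k+1}$. So~\eqref{eq:RRSC} gives~\eqref{eq:hyp} for $(f,\psi,\bz,\bu)=(F,\mu\varphi,\bq,\bx^{k+1})$, and
\begin{equation}\label{eq:growth}
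\delta_{k+1}\ge\mu D_\varphi(\bx^{k+1},\bq)\ge\alpha\mu D_\varphi(\bq,\bx^{k+1})\ge\alpha\mu\,d_{k+1}.
\end{equation}

Since $F_k-\varphi/\tau$ is affine, \eqref{eq:hyp} is an equality for $(f,\psi,\bz,\bu)=(F_k,\varphi/\tau,\bx^{k+1},\bp)$. Therefore
\begin{equation}\label{eq:step}
\begin{aligned}
J(\bx^{k+1})+\frac{d_{k+1}}\tau
&\le(F_k+R)(\bx^{k+1})+\frac1\tau D_\varphi(\bp,\bx^{k+1})\\
&\le(F_k+R)(\bp)\le\bar J+\frac{d_k}\tau.
\end{aligned}
\end{equation}
The first inequality uses~\eqref{eq:smooth}, $\tau\le1/L$ and $\bp\in\cS$, the second is the lemma, and the third is the convexity of $F$.

Together, \eqref{eq:growth} and~\eqref{eq:step} give
\[
(1+\alpha\tau\mu)\,d_{k+1}\le d_{k+1}+\tau\delta_{k+1}\le d_k.
\]
Thus $d_k\le(1+\alpha\tau\mu)^{-k}d_0$ and $\delta_{k+1}\le d_k/\tau$ for all $k\ge0$, which proves both statements.
\end{proof}

\begin{remark}
We comment on the statement and on the use of the hypotheses.
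\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In~\cite{CDFS}, item (i) is stated with the exponent $k$. The exponent $k+1$ is slightly stronger, and the recursion obtained there also gives it.
\item The proof uses~\eqref{eq:smooth} only between consecutive iterates, \eqref{eq:RRSC} only on the segments $[\bar\bx^k_{\ell_2},\bx^k]$, and symmetry only between the endpoints of these segments. In particular, all three conditions may be restricted to $\cX$.
\end{enumerate}
\end{remark}

The same proof covers the step-size search of~\cite[Corollary~2.6]{CDFS}.

\begin{corollary}[Linear convergence of BPGM with backtracking]
Under Assumption~\ref{ass}, fix $\beta\in(0,1)$ and $\tau_{-1}>0$. At iteration $k$, let the step-size $\tau_k$ be the first of $\tau_{k-1},\beta\tau_{k-1},\beta^2\tau_{k-1},\ldots$ for which~\eqref{eq:BPGM} produces a point $\bx^{k+1}\in\cX$ with $F(\bx^{k+1})\le F_k(\bx^{k+1})$. Then \textup{(i)} and \textup{(ii)} hold with $\bar\tau:=\min\{\tau_{-1},\beta/L\}$ in place of $\tau$.
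\end{corollary}

\begin{proof}
Any trial step of size at most $1/L$ is accepted. Hence either $\tau_k=\tau_{k-1}$ or $\tau_k>\beta/L$, and so $\tau_k\ge\bar\tau$. The acceptance test replaces~\eqref{eq:smooth} in~\eqref{eq:step}, which gives
$d_{k+1}+\bar\tau\delta_{k+1}\le d_{k+1}+\tau_k\delta_{k+1}\le d_k$. We conclude with~\eqref{eq:growth} as before.
\end{proof}

\para{Relation to existing results}
The two estimates that we combine are known, and what is simplified is their derivation. Inequality~\eqref{eq:growth} is~\cite[Lemma~2.3]{CDFS}, and the idea of following the segment to the Euclidean projection goes back to~\cite{ZC,NNG}. Inequality~\eqref{eq:step} is a case of~\cite[Lemma~5]{BBT}. That such a pair of estimates gives a linear rate, through the quantity $d_k+\tau\delta_k$, was shown by Zhang, Dai, Guo and Peng~\cite[Theorem~4.2]{ZDGP}, who take growth as a hypothesis. When $f-\psi$ is affine, Lemma~\ref{lem:chord} is the three-point property of Chen and Teboulle~\cite[Lemma~3.2]{CT}. The inequality $h'(0)\ge0$ and its proof are the classical optimality argument for composite problems~\cite[Chapter~II, Proposition~2.2]{ET}.

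A proof assembled from these works needs one argument for growth and another for descent. Here the second is an instance of the first, and keeping the chord along the whole segment reduces the first to the sign of a derivative. Compared with~\cite{CDFS}, this removes
\begin{itemize}[leftmargin=*]
\item from the growth estimate: the integral formula for subgradients~\cite[Theorem~D.2.3.4]{HUL}, the constrained optimality theorem~\cite[Theorem~27.4]{Roc} with its qualification condition, the subdifferential sum rule and the monotonicity of $\partial R$;
\item from the descent estimate: the optimality inclusion for $\bx^{k+1}$, the subgradient inequality and the three-point identity;
\item the separate proof of item (ii).
\end{itemize}
Active constraints also need no special care, whereas the inclusion~\cite[(11)]{CDFS} has to be completed by the normal cone to $\cC$ in that case.

\section{Applications: Kullback--Leibler regression}\label{sec:KL}

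The application studied in~\cite{CDFS} is Problem~\eqref{eq:problem} with $\cC=\R^N_{\ge0}$ and $F=G(\bA\,\cdot)$, where $\bA\in\R_{\ge0}^{M\times N}$, $\mathbf b,\by\in\R^M_{>0}$ and
\begin{equation}\label{eq:KL}
G(\bv):=\sum_{m=1}^M\left(v_m+b_m-y_m+y_m\log\frac{y_m}{v_m+b_m}\right).
\end{equation}
To apply Theorem~\ref{thm:main}, one has to bound the symmetry coefficient from below, and this is the purpose of~\cite[Proposition~3.5 and Appendix~A.2]{CDFS}. We show that this step can be omitted.

The idea is to keep the term $D_F(\bp,\bx^k)$, which was discarded in the last inequality of~\eqref{eq:step}. Gutman and Pe\~na~\cite[Proposition~6]{GP} obtain a linear rate by assuming a lower bound on this term. Here~\eqref{eq:RRSC} bounds only its sum with $\delta_k$. That suffices if progress is measured with the divergence of $\varphi-\tau F$, which is, up to scaling, the kernel used for sublinear rates by Zhou, Liang and Shen~\cite{ZLS}.

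\begin{proposition}[Linear convergence without symmetry]\label{prop:nosym}
Suppose that $\cS\cap\cX\ne\emptyset$ and that~\eqref{eq:smooth} holds on $\cX$. Suppose also that either $\cS$ is a singleton, or $F=G(\bA\,\cdot)$ with $G$ differentiable and strictly convex on an open convex set containing $\bA\cC$. Let $(\bx^k)_{k\ge0}\subseteq\cX$ be generated by~\eqref{eq:BPGM} with $\tau\in(0,1/L]$. Let $\mu>0$ and $\alpha\ge0$ be such that, for every $k\ge1$, \eqref{eq:RRSC} holds at $\bx=\bx^k$ and
\[
D_\varphi(\bx^k,\bar\bx^k_{\ell_2})\ge\alpha D_\varphi(\bar\bx^k_{\ell_2},\bx^k).
\]
\textup{(}The choices $\alpha=0$ and $\alpha=\alpha_\cS(\varphi)$ are always admissible.\textup{)} Then, for every $k\ge0$,
\[
d_{k+1}+\tau\delta_{k+1}\le\left(\frac1{1+(1+\alpha)\tau\mu}\right)^kd_0.
\]
\end{proposition}

\begin{proof}
The function $D_F(\cdot,\bx^k)$ takes a single value $g_k\ge0$ on $\cS$. This is trivial for a singleton. In the other case, $D_F(\bz,\bx^k)=D_G(\bA\bz,\bA\bx^k)$, and it is classical~\cite{LT} that $\bA$ is constant on $\cS$: the midpoint of two solutions with different images would have a value below $\bar J$.

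Set $s_k:=d_k-\tau g_k\le d_k$. By the definition of $F_k$, we have $(F_k+R)(\bar\bx^k_\varphi)=\bar J+s_k/\tau$. The first two inequalities of~\eqref{eq:step} therefore give
\begin{equation}\label{eq:sharp}
d_{k+1}+\tau\delta_{k+1}\le s_k\qquad(k\ge0).
\end{equation}
Let $k\ge1$ and $\bq:=\bar\bx^k_{\ell_2}$. Lemma~\ref{lem:chord} with $f=\psi=F$ gives $\delta_k\ge D_F(\bx^k,\bq)$. For any $\psi$, the sum $D_\psi(\bx^k,\bq)+D_\psi(\bq,\bx^k)$ equals $\langle\nabla\psi(\bx^k)-\nabla\psi(\bq),\bx^k-\bq\rangle$. Hence, by~\eqref{eq:RRSC},
\[
\begin{aligned}
\delta_k+g_k&\ge D_F(\bx^k,\bq)+D_F(\bq,\bx^k)\\
&\ge\mu\bigl(D_\varphi(\bx^k,\bq)+D_\varphi(\bq,\bx^k)\bigr)\ge(1+\alpha)\mu\,d_k\ge(1+\alpha)\mu\,s_k.
\end{aligned}
\]
Using~\eqref{eq:sharp} at index $k-1$, we obtain
\[
\bigl(1+(1+\alpha)\tau\mu\bigr)s_k\le s_k+\tau(\delta_k+g_k)=d_k+\tau\delta_k\le s_{k-1}.
\]
The claim follows by induction from $s_0\le d_0$ and~\eqref{eq:sharp}.
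\end{proof}

On $\{\bv\mid\bv>-\mathbf b\}$, the Hessian of~\eqref{eq:KL} is diagonal with positive entries $y_m/(v_m+b_m)^2$. The structural hypothesis of Proposition~\ref{prop:nosym} thus holds for KL regression, whatever the regularizer and the rank of $\bA$. Relative smoothness and~\eqref{eq:RRSC} at the iterates must still be verified; see~\cite[Propositions~3.4 and~3.6]{CDFS}. Once they are, BPGM converges with the factor $(1+\tau\mu)^{-1}$ and no symmetry estimate. Theorem~\ref{thm:main} reaches this factor only in its most favorable case, $\alpha_\cS(\varphi)=1$.

\section{Conclusions}

The linear convergence of BPGM under Restricted Relative Strong Convexity follows from one inequality on a segment, applied once to the problem and once to the subproblem. When the solution is unique, or the smooth term is a strictly convex function of $\bA\bx$, the same inequality gives a better rate without any symmetry assumption. We do not claim that this assumption can be removed for arbitrary $F$.

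\end{document}
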